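# Exact convergence rates of structured variational Bayesian estimates for hidden Gaussian and weakly coupled Potts fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured variational Bayes replaces the conditional distribution of a hidden field by one that is Markov on a simpler graph. We determine the effect on parameter estimation for two models with non-zero interactions on bounded-degree graphs with $n$ sites. The first is a well-conditioned Gaussian field in noise of known variance, with Gaussian approximations. The second is a weakly coupled Potts field whose known emission densities have bounded ratios, with pairwise approximations. If the approximating graph has bounded degree and omits $\kappa$ edges, the distance between the variational Bayesian and maximum likelihood estimators is of exact order $\kappa/n$, up to $O(1/n)$. In the Gaussian model, long-range edges, auxiliary variables and data-driven structure gain at most a constant factor in treewidth over edge deletion. On the square lattice the smallest distance attainable at treewidth $w\le c\sqrt n$ is of order $1/w$. Root-$n$ consistency therefore requires treewidth of the same order as exact calculation.

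**Keywords:** Variational Bayes, Structured mean field, Hidden Markov random field, Treewidth, Convergence rate

## 1 Introduction

Variational Bayesian methods make latent structure models tractable by ignoring some of the dependence in the posterior distribution. Let $Y$ be the observations, $S$ the hidden variables and $\theta$ a parameter with prior density $\pi$. The posterior is approximated by a product $\nu(\theta)q(S)$ that maximises the negative free energy

$$F(\nu,q)=\int \nu(\theta)q(S)\log\frac{\pi(\theta)p_\theta(Y,S)}{\nu(\theta)q(S)}\,dS\,d\theta , \tag{1}$$

with $q$ confined to a tractable family. The variational Bayesian estimator $\hat\theta$ is the mean of $\nu$.

Two extreme cases are understood. In a normal mixture the labels are independent given $\theta$ and $Y$, and Wang and Titterington (2006) showed that $\hat\theta$ is locally within $O(1/n)$ of the maximum likelihood estimator (MLE). In a linear state space model the states are dependent, and a fully factorised $q$ can be inconsistent (Wang and Titterington (2004)). They attributed the failure to the lost correlations between states.

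The standard remedy is to keep some of those correlations, by making $q$ Markov on chains, trees, blocks or another graph of small treewidth (Saul and Jordan (1996); Wainwright and Jordan (2008)). This raises the question of how much dependence must be kept for $\hat\theta$ to be consistent, efficient, or within $O(1/n)$ of the MLE.

Earlier work gives partial information. Hall et al. (2002) obtained consistency in Markov models when the proportion of missing values vanishes. The general theory of Westling and McCormick (2019) concerns independent units. Frazier et al. (2023) related consistency in state space models to the vanishing of a Jensen gap. Balke et al. (2026) exhibited the mean field bias in a Gaussian autoregression and proposed an indirect-inference correction. Xing et al. (2004) bounded the Kullback-Leibler error of block approximations in terms of the edges cut, and Jain et al. (2018) bounded that of the naive mean field approximation.

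Bounds on the divergence do not settle the question, because the error of $\hat\theta$ depends on the derivative of the divergence. Indeed, Turner and Sahani (2011) gave examples in which a tighter approximation has a larger bias.

In this paper we answer the question for the two models described in Section 2. Theorem 1 gives matching upper and lower bounds in terms of the number of edges that a bounded-degree approximation omits. Theorem 2 gives, in the Gaussian model, a lower bound for every Gaussian structure of a given treewidth. To our knowledge, no such bounds for the parameter estimates were previously available.

## 2 The hidden field models and the variational approximation

Let $G=G_n$ be a graph on a set $V$ of $n$ sites, with maximum degree at most $d$ and at least $c_0n$ edges. Here $d$ and $c_0>0$ are fixed. The joint density of $Y=(y_i)$ and $S=(s_i)$ is

$$p_\theta(Y,S)=\exp\{\theta'T(S)-\psi(\theta)\}\prod_{i\in V}f(y_i|s_i),$$

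where $f$ is known. The parameter lies in a fixed compact convex set $\Theta\subset\mathbb R^k$, and its true value $\theta^*$ is a fixed interior point. The prior density is positive and Lipschitz on $\Theta$. We write $\ell(\theta)=\log p_\theta(Y)$ and denote the MLE by $\tilde\theta$.

*The Gaussian model.* The field $S$ is centred normal with precision matrix $Q_\theta=\sum_{j=1}^k\theta_jW_j$, so that $T_j=-S'W_jS/2$. The observations satisfy $y_i|s_i\sim N(s_i,1/\tau)$. We take $W_1=I$. Each $W_j$ is symmetric, has entries in $[-1,1]$, and vanishes off the diagonal and the edges of $G$. We assume, for all $\theta\in\Theta$, $u\in\mathbb R^k$ and edges $ij$, that

$$Q_\theta\succeq c_0I,\qquad \|Q_u\|_F^2\ge c_0n|u|^2,\qquad |(Q_{\theta^*})_{ij}|\ge c_0, \tag{2}$$

where $\|\cdot\|_F$ is the Frobenius norm. Thus the model is well conditioned and identifiable, and every edge carries an interaction. Proper conditional autoregressions are examples. The dependence need not be weak.

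*The Potts model.* Here $s_i\in\{1,\dots,m\}$, and $T$ counts the edges whose endpoints agree. The densities $f(\cdot|s)$ are not all equal, and their ratios are bounded. The ratio condition holds, for example, for finitely many grey levels with positive probabilities. We take $\Theta=[-\beta,\beta]$ and $\theta^*\ne0$, where $\beta>0$ is sufficiently small in terms of $d$, $c_0$, $m$ and $f$.

For a graph $H$ on $V$, we define a family $\mathcal Q(H)$ as follows. In the Gaussian model it consists of the normal distributions whose precision matrices vanish off the diagonal and the edges of $H$. In the Potts model it consists of the distributions

$$q(S)\propto\exp\Big\{\sum_i g_i(s_i)+\sum_{ij\in H}g_{ij}(s_i,s_j)\Big\},$$

with arbitrary real functions $g_i$ and $g_{ij}$. If $H$ is obtained by cutting $G$ into blocks, the optimum in $\mathcal Q(H)$ is the usual optimum among all distributions with independent blocks.

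An edge of $G$ that is absent from $H$ is called *severed*, and $\kappa(H)$ denotes the number of severed edges.

Writing $\hat\theta$ for the mean of $\nu$, we can rearrange (1) as

$$F(\nu,q)=\ell(\hat\theta)-\mathrm{KL}\{q\,\|\,p_{\hat\theta}(\cdot|Y)\}-\{\mathbb E_\nu\psi-\psi(\hat\theta)\}-\mathrm{KL}(\nu\|\pi). \tag{3}$$

For any family $\mathcal Q$, the variational algorithm therefore alternates two steps.

**Step 1.** *For fixed $q$, set* $\nu(\theta)\propto\pi(\theta)\exp\{\theta'\mathbb E_qT-\psi(\theta)\}$.

**Step 2.** *For fixed $\nu$, minimise* $\mathrm{KL}\{q\,\|\,p_{\hat\theta}(\cdot|Y)\}$ *over* $q\in\mathcal Q$.

A *solution* is a pair $(\nu,q)$ that satisfies both steps. Every maximiser of $F$ is a solution. For the families in Theorem 1 maximisers exist, because the minimum in Step 2 is attained and is continuous in $\hat\theta$, and $\Theta$ is compact. We use the exact $\psi$ throughout, so no further approximation is involved.

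The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed quantities above, but not on $n$, the data or the variational family.

## 3 The convergence rate of the variational Bayesian estimator

**Theorem 1** *In either model there are events $\mathcal E_n$, with probability tending to 1, on which the following holds simultaneously for all graphs $H$ such that $G\cup H$ has maximum degree at most $d$. Every solution for $\mathcal Q(H)$ satisfies*

$$n|\hat\theta-\tilde\theta|\ \ge\ c\,\kappa(H)-C,$$

*and every maximiser of $F$ also satisfies*

$$n|\hat\theta-\tilde\theta|\ \le\ C\{\kappa(H)+1\}.$$

Since $\tilde\theta-\theta^*=O_p(n^{-1/2})$, we obtain four necessary and sufficient conditions.

**Corollary 1** *Let $H_n$ be a deterministic sequence of such graphs, and let $\hat\theta$ come from a maximiser of $F$. Then each property below holds if and only if the condition beside it holds.*

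| Property | Condition |
|---|---|
| $\hat\theta$ is consistent | $\kappa(H_n)=o(n)$ |
| $\hat\theta-\theta^*=O_p(n^{-1/2})$ | $\kappa(H_n)=O(\sqrt n)$ |
| $\hat\theta-\tilde\theta=o_p(n^{-1/2})$ | $\kappa(H_n)=o(\sqrt n)$ |
| $\hat\theta-\tilde\theta=O_p(1/n)$ | $\kappa(H_n)=O(1)$ |

The mixture result of Wang and Titterington (2006) is the analogue of the case $\kappa=0$. Their state space result is the analogue of the case $\kappa=n-1$.

The third condition is severe. The $L\times L$ lattice has treewidth $L=\sqrt n$, and deleting an edge lowers treewidth by at most 1. Hence $\hat\theta$ can be asymptotically equivalent to the MLE only if $H_n$ has treewidth at least $\{1-o(1)\}L$.

We outline the proof here and give it in full in the Appendix. Appendix A shows that $n|\hat\theta-\tilde\theta|$ is governed by the error in the expected sufficient statistic,

$$\delta=\mathbb E_pT-\mathbb E_qT,\qquad p=p_{\hat\theta}(\cdot|Y).$$

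This is a sum of order $n$ local errors, which might cancel. Moreover, a divergence of order $\kappa$ would by itself allow $|\delta|$ to be as large as $\sqrt{n\kappa}$. Both possibilities must be excluded using the optimality of $q$.

In the Gaussian model this is done by an identity. Let $A$ be the precision matrix of $p$, let $\Sigma$ be the covariance matrix of the optimal $q$, and put $\Omega=A^{-1}-\Sigma$. Appendix B shows that

$$\Omega_{ii}=(\Omega A\Omega)_{ii}\ge0,\qquad -2\delta_1=\operatorname{tr}\Omega=\operatorname{tr}(\Omega A\Omega). \tag{4}$$

Thus no variance is overestimated, and the total variance deficit is comparable to the sum of the squared errors in all the covariances. That deficit enters the estimating equation directly, so cancellation is impossible. Variance shrinkage is familiar for fully factorised approximations (see Margossian and Saul (2023)), but (4) holds for every $H$.

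For the Potts model, Appendix D locates the optimal $q$ and Appendix E derives an approximate counterpart of (4).

## 4 The best rate attainable at a given treewidth

A tree decomposition of a graph is a tree of vertex sets, called bags. Every vertex and every edge lies in some bag, and the bags containing a given vertex form a subtree. The treewidth is the least $w$ for which all bags can have at most $w+1$ vertices. It determines the cost of junction tree calculations. Define

$$\kappa_w=\min\{\kappa(H):\ H\text{ is a subgraph of }G\text{ with treewidth at most }w\}.$$

By Theorem 1, the best bounded-degree approximation of treewidth $w$ has error of order $\kappa_w/n$, up to $O(1/n)$.

One might hope to do better with hubs, long-range edges or auxiliary variables. For such structures, counting severed edges can be misleading. Suppose that $A_{ij}=-\rho<0$ on every edge. Then the precision matrix $A+\rho\mathbf 1\mathbf 1'$ severs every edge of $G$, yet its divergence from $p$ is only $O(\log n)$. The next theorem shows that no such gain in estimation is possible at small treewidth.

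We adapt the rank-width of Oum and Seymour (2006). Consider a tree of maximum degree 3 in which the sites are placed at distinct leaves. Each edge of the tree divides $V$ into two sets, $X$ and $X^c$. We say that a covariance matrix $\Sigma$ has *width at most $r$* if, for some such tree, all the blocks $\Sigma[X,X^c]$ have rank at most $r$.

**Theorem 2** *In the Gaussian model, let $\mathcal Q$ be a family of non-degenerate normal distributions with unrestricted mean and covariance matrices of width at most $r$, where $r\ge1$. Suppose that its set of precision matrices is closed under $K\mapsto K+\varepsilon I$ for $\varepsilon>0$. On $\mathcal E_n$, simultaneously for all such families, every solution satisfies*

$$n|\hat\theta-\tilde\theta|\ \ge\ c\,\kappa_{32d^2r}-C .$$

To apply the theorem, let $H$ be any graph of treewidth at most $w$ on $V$ together with finitely many auxiliary vertices. Its degrees may be arbitrary. Consider the marginal distributions on $V$ of all Gaussian graphical models on $H$. This family is closed under $K\mapsto K+\varepsilon I$, since that operation only adds to the diagonal of the joint precision matrix.

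The family also has width at most $w+1$. By duplicating bags and attaching singleton bags, we may take a tree decomposition of maximum degree 3 with a leaf for each site. The two sides of any tree edge are conditionally independent given at most $w+1$ normal variables. Their cross-covariance therefore has rank at most $w+1$.

Theorem 2 consequently covers multiscale tree models, diagonal-plus-low-rank covariances (Ong et al. (2018)), and optimisation of $F$ over the graph $H$ itself.

In the Gaussian model, a *family of treewidth $w$* will mean any union of the families just described. In the Potts model it will mean any union of families $\mathcal Q(H)$, with $H$ as in Theorem 1 and of treewidth at most $w$. The family may depend on the data.

**Corollary 2** *The following statements hold in either model.*

*(a) Let $G$ be the lattice $\{1,\dots,L\}^D$, with $D\ge2$ fixed, and let $1\le w\le cL^{D-1}$. With probability tending to 1, every solution for every family of treewidth $w$ satisfies*

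$$|\hat\theta-\tilde\theta|\ge c\,w^{-1/(D-1)},$$

*and a partition into cubes attains this order. Root-$n$ consistency requires $\liminf w/L^{D-1}>0$.*

*(b) Suppose that the $G_n$ are expanders, so that at least $c|X|$ edges leave every set $X$ with $|X|\le n/2$. Then no sequence of solutions for families of treewidth $o(n)$ is consistent.*

*(c) Consistent estimators of treewidth $w_n$ exist for every sequence $w_n\to\infty$ if and only if $(G_n)$ is hyperfinite. This means that for each $\epsilon>0$ there is an $M$ such that every $G_n$ can be cut into components of at most $M$ sites by deleting at most $\epsilon n$ edges.*

For the Potts model on the square lattice, junction tree tables have $m^{w+1}$ entries. Tables of polynomial size therefore give an error of order at least $1/\log n$. The parametric rate requires tables of size at least $\exp(c\sqrt n)$.

## 5 Conclusion

In the models studied here, each severed edge moves the variational Bayesian estimator by an amount of order $1/n$, and these contributions accumulate. Along a chain, long blocks sever few edges and the loss can be made negligible. On lattices of dimension two or more, a structured approximation of the kinds considered cannot attain the parametric rate while reducing the order of the treewidth.

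The results have definite limits. For the Potts model we require weak coupling and pairwise approximations of bounded degree. We also require bounded likelihood ratios, which excludes normal emission densities. We have not proved a discrete version of Theorem 2, and that theorem concerns Gaussian $q$ only. The lower bounds do not address directed approximations of large treewidth that are fitted by simulation. Nor do they address Bethe or composite likelihood methods, which do not maximise (1).

## Appendix: Proofs of Theorems 1 and 2

### Appendix A *Reduction to the error in the sufficient statistic.*

**Lemma 1** *On $\Theta$ we have $cnI\preceq\nabla^2\psi\preceq CnI$, and the third derivatives of $\psi$ are $O(n)$. Let $U$ be a sufficiently small closed ball about $\theta^*$. Then $\tilde\theta-\theta^*=O_p(n^{-1/2})$ and, with probability tending to 1,*

$$cnI\preceq-\nabla^2\ell\preceq CnI\ \text{ on }U,\qquad \ell\le\ell(\tilde\theta)-cn\ \text{ on }\Theta\setminus U. \tag{5}$$

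**Proof.** In the Gaussian model, $\psi=-\frac12\log\det Q_\theta$ up to a constant. Hence $u'\nabla^2\psi\,u=\frac12\|Q_\theta^{-1/2}Q_uQ_\theta^{-1/2}\|_F^2$, and the assertions about $\psi$ follow from (2).

The covariance matrix of $Y$ is $\Gamma_\theta=Q_\theta^{-1}+\tau^{-1}I$. This matrix, its inverse and their derivatives have bounded operator norms. Thus $\ell$ and its first three derivatives are bounded by $C(n+|Y|^2)$, and have variances $O(n)$ at each $\theta$. It follows that $n^{-1}\ell$ and $n^{-1}\nabla^2\ell$ are uniformly within $o_p(1)$ of their expectations. By (2),

$$\mathbb E\{\ell(\theta^*)-\ell(\theta)\}\ge c\|\Gamma_\theta-\Gamma_{\theta^*}\|_F^2\ge c\|Q_{\theta-\theta^*}\|_F^2\ge cn|\theta-\theta^*|^2 .$$

This also bounds the information at $\theta^*$ below by $cnI$, and (5) follows.

In the Potts model we use Lemma 3 of Appendix D. It shows that the second and third derivatives of $\psi$ and $\ell$ are $O(n)$, uniformly in $Y$. If $G$ has $e$ edges, then $\psi''(0)=e(m-1)/m^2$. This proves the assertions about $\psi$ for small $\beta$.

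Let $r_i$ be the probability vector proportional to $f(y_i|\cdot)$. Then

$$\ell'(0)=\sum_{ij\in G}(r_i-\mathbf 1/m)'(r_j-\mathbf 1/m).$$

When $\theta=0$ the summands are centred and uncorrelated, so $-\mathbb E_0\ell''(0)=e\|\operatorname{Cov}_0(r_1)\|_F^2\ge cn$.

Next, $\ell''(0)$ is a sum of bounded functions of the observations, indexed by pairs of edges that meet. Apply Lemma 3 to these functions and the summands of $T$, with the joint law of $(S,Y)$ at $\theta=0$ as the product measure. This gives

$$\operatorname{Var}_\theta\ell''(0)\le Cn,\qquad \Big|\frac{d}{d\theta}\mathbb E_\theta\ell''(0)\Big|=|\operatorname{Cov}_\theta\{\ell''(0),T\}|\le Cn.$$

For small $\beta$ we conclude that $-\ell''\ge cn$ throughout $\Theta$, with probability tending to 1.

In both models the score at $\theta^*$ has mean zero and variance $O(n)$. This gives the rate of $\tilde\theta$ and completes the proof of (5). ∎

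We take $U$ inside the interior of $\Theta$. We also take it so small that, on $U$, $|(Q_\theta)_{ij}|\ge c_1=c_0/2$ on all edges in the Gaussian model, and $|\theta|\ge|\theta^*|/2$ in the Potts model. Let $\mathcal E_n$ be the event that (5) holds and $|\tilde\theta-\theta^*|$ is at most half the radius of $U$. We may assume that $n$ is large.

**Lemma 2** *The following statements hold on $\mathcal E_n$.*

*(a) For any family, a solution with $\hat\theta\in U$ satisfies $c|\delta|-C\le n|\hat\theta-\tilde\theta|\le C(|\delta|+1)$.*

*(b) There is an $\epsilon>0$ such that, if $\kappa(H)\le\epsilon n$, every maximiser of $F$ for $\mathcal Q(H)$ has $\hat\theta\in U$.*

**Proof.** (a) Let $\theta^\circ$ maximise $g(\theta)=\theta'\mathbb E_qT-\psi(\theta)$ on $\Theta$. Along each ray from $\theta^\circ$, the function $g(\theta)+cn|\theta-\theta^\circ|^2/2$ is non-increasing. Since $\pi$ is bounded above and below, comparison with a normal density gives $\mathbb E_\nu|\theta-\theta^\circ|^2\le C/n$. Thus $\theta^\circ$ is within $Cn^{-1/2}$ of $U$. It is therefore bounded away from the boundary of $\Theta$, and $\nabla\psi(\theta^\circ)=\mathbb E_qT$.

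Put $x=\sqrt n(\theta-\theta^\circ)$ and $J=n^{-1}\nabla^2\psi(\theta^\circ)$. Scale the density of $x$ under $\nu$ to equal 1 at the origin. By Taylor's theorem it differs from $\exp(-x'Jx/2)$ by at most $Cn^{-1/2}(|x|+|x|^3)e^{-c|x|^2}$. By symmetry, $\mathbb E_\nu x=O(n^{-1/2})$, so $\hat\theta=\theta^\circ+O(1/n)$. Consequently

$$\nabla\ell(\hat\theta)=\mathbb E_pT-\nabla\psi(\hat\theta)=\delta+O(1).$$

Now use $\nabla\ell(\tilde\theta)=0$ and (5).

(b) For every $\theta$, some $q\in\mathcal Q(H)$ has divergence at most $C\kappa(H)$ from $p_\theta(\cdot|Y)$. In the Potts model, omit the severed interactions. In the Gaussian model, put $A=Q_\theta+\tau I$ and

$$R=\sum_{ij\text{ severed}}|A_{ij}|\,(e_i-\operatorname{sgn}(A_{ij})e_j)(e_i-\operatorname{sgn}(A_{ij})e_j)'\succeq0, \tag{6}$$

where the $e_i$ are coordinate vectors. The matrix $A+R$ vanishes on the severed edges. Used as a precision matrix with the exact mean, it gives divergence at most $\frac12\operatorname{tr}(A^{-1}R)\le C\kappa(H)$.

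Take this $q$ at $\theta=\tilde\theta$, and take $\nu$ uniform on the ball of radius $n^{-1/2}$ about $\tilde\theta$. Then (3) gives $F\ge\ell(\tilde\theta)-C\kappa(H)-C\log n$. On the other hand, (3) and the convexity of $\psi$ give $F\le\ell(\hat\theta)$ for every pair. The assertion follows from (5). ∎

If $\hat\theta\notin U$, then $n|\hat\theta-\tilde\theta|\ge cn$. The lower bounds in both theorems then hold, because $G$ has at most $dn/2$ edges. If $\kappa(H)>\epsilon n$, the upper bound in Theorem 1 holds because $\Theta$ is bounded.

It remains to fix $\theta\in U$, let $q$ be optimal for $p=p_\theta(\cdot|Y)$, and prove that

$$c\,\kappa(H)\le|\delta|\le C\kappa(H) \tag{7}$$

for Theorem 1, and that

$$|\delta|\ge c\,\kappa_{32d^2r} \tag{8}$$

for Theorem 2.

### Appendix B *Proof of (7) for the Gaussian model.*

The eigenvalues of $A=Q_\theta+\tau I$ lie in $[c,C]$. An optimal $q$ has the same mean as $p$. Write $K=\Sigma^{-1}$ and $\Omega=A^{-1}-\Sigma$. Then

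$$2\,\mathrm{KL}(q\|p)=\operatorname{tr}(A\Sigma)-n+\log\det(A^{-1}K),\qquad \delta_j=-\tfrac12\operatorname{tr}(W_j\Omega).$$

The first expression has compact sublevel sets, so its minimum over $\mathcal Q(H)$ is attained. Its derivative along $K+\varepsilon Z$ at $\varepsilon=0$ is

$$\operatorname{tr}\{(\Sigma-\Sigma A\Sigma)Z\}=\operatorname{tr}\{(\Omega-\Omega A\Omega)Z\}.$$

In both theorems the direction $Z=I$ is available for $\varepsilon>0$, so this derivative is non-negative. Hence

$$2|\delta|\ge\operatorname{tr}\Omega\ge\operatorname{tr}(\Omega A\Omega)\ge c\|\Omega\|_F^2 . \tag{9}$$

For $\mathcal Q(H)$, both signs of $\varepsilon$ are available for every symmetric $Z$ supported on the diagonal and the edges of $H$. For all such $Z$,

$$\operatorname{tr}(\Omega Z)=\operatorname{tr}(\Omega A\Omega Z). \tag{10}$$

In particular, (4) holds.

*Lower bound.* Choose severed edges $i_1j_1,\dots,i_bj_b$ greedily, so that they are disjoint and no edge of $G\cup H$ joins two of them. Each choice excludes at most $2d^2$ edges, so we can achieve $b\ge\kappa(H)/(2d^2)$. The submatrix of $K-A$ with rows $i_1,\dots,i_b$ and columns $j_1,\dots,j_b$ is diagonal, with entries of modulus at least $c_1$. Thus $K-A$ has at least $b$ singular values that are at least $c_1$.

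Put $M=A^{1/2}\Sigma A^{1/2}$, so that $K-A=A^{1/2}(M^{-1}-I)A^{1/2}$. At least $b$ eigenvalues $\lambda$ of $M$ satisfy $|\lambda^{-1}-1|\ge c_1/\|A\|$, and hence $|\lambda-1|\ge c$. Therefore

$$\|\Omega\|_F^2\ge c\|M-I\|_F^2\ge c\,\kappa(H).$$

Together with (9), this gives the lower bound.

*Upper bound.* Taking $Z=K$ in (10) gives $\operatorname{tr}(A\Sigma)=n$, that is, $\operatorname{tr}(\Omega A)=0$. Now take $Z=A+R$, with $R$ as in (6). Since $R\succeq0$,

$$c\|\Omega\|_F^2\le\operatorname{tr}\{\Omega A\Omega(A+R)\}=\operatorname{tr}(\Omega R)\le\|\Omega\|_F\|R\|_F .$$

As $\|R\|_F^2\le C\kappa(H)$, we obtain $\|\Omega\|_F^2\le C\kappa(H)$.

Write $W_j=W_j^{(0)}+W_j^{(1)}$, where $W_j^{(1)}$ contains the entries on severed edges. Applying (10) to $W_j^{(0)}$ gives

$$2|\delta_j|\le|\operatorname{tr}(\Omega A\Omega W_j^{(0)})|+\|\Omega\|_F\|W_j^{(1)}\|_F\le C\kappa(H).$$

This proves (7). ∎

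### Appendix C *Proof of (8).*

Put $t=4d^2r$. By (9), it suffices to construct a subgraph of treewidth at most $8t$ by deleting at most $C\|\Omega\|_F^2$ edges. The device of balancing the boundary at each split is borrowed from the standard construction of tree decompositions (Robertson and Seymour (1995)).

*Regularisation.* The matrix $\Sigma$ may be nearly singular. We therefore put

$$\gamma=\frac{c_1}{2\|A\|^2},\qquad A_\gamma=(A^{-1}+\gamma I)^{-1},\qquad K_\gamma=(\Sigma+\gamma I)^{-1}.$$

The identities $A-A_\gamma=\gamma AA_\gamma$ and $K_\gamma-A_\gamma=A_\gamma\Omega K_\gamma$ give

$$\|A-A_\gamma\|\le c_1/2,\qquad \|K_\gamma-A_\gamma\|_F\le C\|\Omega\|_F. \tag{11}$$

Fix a tree showing that $\Sigma$ has width at most $r$. Adding $\gamma I$ does not change the blocks $\Sigma[X,X^c]$. By the block inversion formula, inverting a positive definite matrix does not change their ranks. Hence $K_\gamma[X,X^c]$ has rank at most $r$ for every edge of the tree.

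*Construction of the subgraph.* Starting from $V$, we split sets of sites recursively until only singletons remain. When $B$ is split into $B_1$ and $B_2$, we retain all the edges of $G$ between them if there are at most $t$, and otherwise delete them all. We maintain the property that at most $3t$ retained edges leave each set.

Let $B$ have this property, with $|B|\ge2$. Give each site of $B$ a weight equal to the number of retained edges that leave $B$ from it. Give all other nodes of the tree weight zero. Each weight is at most $d\le t$, and the total $\omega$ is at most $3t$. We claim that some tree edge splits $B$ into two non-empty parts, each of weight at most $2t$.

If $\omega\le2t$, any tree edge separating two sites of $B$ will do. Let $\omega>2t$, and suppose that every tree edge has a side of weight greater than $2t$. Direct each edge towards that side, and consider a node with no outgoing edge. It is not a leaf, since leaves have weight at most $t$. Each of its at most three branches has weight less than $\omega-2t\le\omega/3$, which is impossible. So some tree edge has weight at most $2t$ on both sides. Both weights are then positive, which proves the claim.

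Splitting along this edge adds at most $t$ retained edges to the boundary of each part, so the property is maintained.

To each set $B$ of the recursion, assign the bag of endpoints of the retained edges that leave $B$ or join its two parts. Include $i$ in the bag of $\{i\}$. A retained edge $ij$ contributes exactly to the bags on the path from $\{i\}$ to $\{j\}$ in the recursion tree. The bags containing any site are therefore connected. This is a tree decomposition of the retained graph, with bags of size at most $8t$.

*Counting the deleted edges.* Suppose that $e>t$ edges are deleted between $B_1$ and $B_2$. The greedy choice of Appendix B gives a diagonal submatrix of $A[B_1,B_2]$, of order $b\ge e/(2d^2)$, with entries of modulus at least $c_1$. By (11), all singular values of the corresponding submatrix of $A_\gamma$ are at least $c_1/2$.

The corresponding submatrix of $K_\gamma$ has rank at most $r<e/(4d^2)$. The Eckart-Young theorem therefore gives

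$$\|(A_\gamma-K_\gamma)[B_1,B_2]\|_F^2\ge\frac{c_1^2}{4}(b-r)\ge\frac{c_1^2\,e}{16d^2}.$$

The blocks $B_1\times B_2$ belonging to different splits are disjoint. Summing over splits and using (11), we find that at most $C\|\Omega\|_F^2$ edges are deleted. This proves (8), and hence Theorem 2. ∎

### Appendix D *Two lemmas for the Potts model.*

Let $\|\cdot\|_*$ denote the maximum absolute row sum of a matrix. For a symmetric matrix it bounds the operator norms on $\ell^1$, $\ell^2$ and $\ell^\infty$. The first lemma is a standard consequence of the cluster expansion.

**Lemma 3** *Let $P_0$ be a product probability measure, and let $\chi=(\chi_a)$ be a finite collection of real functions bounded by $b$. Suppose that each function depends on at most three coordinates, and that each coordinate enters at most $b$ functions. Put $\Lambda(v)=\log\mathbb E_{P_0}\exp(v'\chi)$. There are $\eta_0>0$ and $C$, depending only on $b$, such that for $\|v\|_\infty\le\eta_0$ and every $x$,*

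$$\|\nabla^2\Lambda(v)\|_*\le C,\qquad \Big\|\sum_ax_a\partial_a\nabla^2\Lambda(v)\Big\|_*\le C\|x\|_\infty. \tag{12}$$

**Proof.** Expand $\prod_a\{1+(e^{v_a\chi_a}-1)\}$. Expectations factorise over connected sets of indices, where two indices are adjacent if they share a coordinate. A connected set of size $j$ has weight of modulus at most $(e^{b\|v\|_\infty}-1)^j$. At most $C^j$ such sets contain a given index.

Hence, on a complex polydisc whose radius depends only on $b$, the following condition holds. For every index, the sum of $e^{j}|\text{weight}|$ over the connected sets that contain it or are adjacent to it is at most 1. Under this condition, the theorem of Kotecký and Preiss (1986) expresses $\Lambda$ as a convergent sum of holomorphic cluster terms. It also shows that the terms involving any given index have total modulus at most 1.

By Cauchy's estimates, each $\partial_a\Lambda$ is bounded on a smaller polydisc. So are its first and second derivatives in directions of supremum norm 1. Choosing one direction to be a vector of signs gives (12). ∎

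We now fix $Y$ and let $P_0$ be the product measure with marginals $r_i$. Their entries are bounded below, because the likelihood ratios are bounded.

At each site, choose an orthonormal basis of the centred functions of $s_i$ under $P_0$. For each edge of $G\cup H$, take all products of a basis function at one end with a basis function at the other. Together these form a bounded, centred, orthonormal collection $\chi$. Put $P_v\propto P_0\exp(v'\chi)$. Then $\nabla\Lambda(v)=\mathbb E_{P_v}\chi$ and $\nabla^2\Lambda(0)=I$. For $\|v\|_\infty\le\eta_0$, (12) gives

$$\|\nabla^2\Lambda(v)-I\|_*\le C\|v\|_\infty,\qquad |\nabla^3\Lambda(v)[x,z,z]|\le C\|x\|_\infty|z|^2. \tag{13}$$

Write $T=u'\chi+\text{constant}$, where $\|u\|_\infty\le C_0$. For an edge $e$ of $G$, the corresponding block $u_e$ satisfies

$$c\le|u_e|^2\le C. \tag{14}$$

Indeed, $|u_e|$ is the $L^2(P_0)$ distance from $1\{s_i=s_j\}$ to the additive functions. The indicator is not additive, and the marginals are bounded below.

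We have $p=P_{\theta u}$, and $\mathcal Q(H)$ consists of the $P_v$ for which $v_e=0$ on every severed edge. In this appendix and the next, until the last step, the constants do not depend on $\theta$, $\theta^*$ or $\beta$.

**Lemma 4** *If $\beta$ is small and $0<|\theta|\le\beta$, then $\mathrm{KL}(P_v\|p)$ attains its minimum over $\mathcal Q(H)$. Every minimiser satisfies $\|v-\theta u\|_\infty\le C_0|\theta|$.*

**Proof.** Put $\eta=C_0|\theta|$. For $P_v\in\mathcal Q(H)$ write $v=\theta u+z+x$. Here $x$ contains the coordinates of $v-\theta u$ of modulus greater than $\eta$, and $z$ contains the others. Since $x$ vanishes on severed edges, $\bar v=\theta u+z$ also gives a member of $\mathcal Q(H)$, and $\|\bar v\|_\infty\le2\eta$. We show that $\bar v$ is strictly better than $v$ if $x\neq0$. Both assertions then follow by compactness.

Let $\Phi=\sum_a\min(1,x_a^2)$. We start from the identity

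$$\mathrm{KL}(P_v\|p)-\mathrm{KL}(P_{\bar v}\|p)=\mathrm{KL}(P_v\|P_{\bar v})+z'\{\nabla\Lambda(v)-\nabla\Lambda(\bar v)\}. \tag{15}$$

*The first term is at least $c\Phi$.* Consider one site, or the two ends of one edge, conditionally on all other labels. Under $P_{\bar v}$ these conditional probabilities are bounded below. Let $g$ be the logarithm of the ratio of the two conditional distributions. By Pinsker's inequality their divergence is at least $c\min\{1,(\operatorname{osc}g)^2\}$, where $\operatorname{osc}g=\max g-\min g$.

For an edge $e$, orthonormality gives $|x_e|\le\operatorname{osc}g$. For a site $i$, it gives $|x_i|\le\operatorname{osc}g+C\sum_{e\ni i}|x_e|$. These inequalities hold whatever the other labels are. The sum of the expected conditional divergences, over all sites and edges, is therefore at least $c\Phi$.

Now divide the sites and edges into a bounded number of classes, whose members are pairwise disjoint and non-adjacent in $G\cup H$. Given the labels outside a class, its members are independent under both measures. By the chain rule, each class contributes at most $\mathrm{KL}(P_v\|P_{\bar v})$ to the sum. Thus $\mathrm{KL}(P_v\|P_{\bar v})\ge c\Phi$.

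*The second term is at most $C\eta\Phi$ in modulus.* Fix a constant $\eta_1$ that is small compared with $\eta_0$, and take $\beta$ so small that $\eta\le\eta_1$. Write $x=x^{(1)}+x^{(2)}$, where $x^{(2)}$ contains the coordinates of modulus greater than $\eta_1$. We have $z'x^{(1)}=0$, so Taylor's theorem and (13) give

$$|z'\{\nabla\Lambda(\bar v+x^{(1)})-\nabla\Lambda(\bar v)\}|\le C\eta^2\|x^{(1)}\|_1+C\eta|x^{(1)}|^2\le C\eta\Phi .$$

The last step uses the fact that the non-zero coordinates of $x^{(1)}$ exceed $\eta$ in modulus.

Let $B$ be the set of sites involved in $x^{(2)}$, so that $|B|\le C\Phi$. Given the labels on $B$, the measures $P_v$ and $P_{\bar v+x^{(1)}}$ coincide. This conditional distribution is a model of the same form on $V\setminus B$, with coefficients at most $C\eta_1\le\eta_0$. Changing the labels on $B$ changes at most $C|B|$ of those coefficients.

By (12), such a change alters the conditional mean of $\chi$ by at most $C|B|$ in $\ell^1$. Here the $O(|B|)$ functions that involve $B$ are bounded directly. Both $\nabla\Lambda(v)$ and $\nabla\Lambda(\bar v+x^{(1)})$ are averages of these conditional means. Therefore

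$$|z'\{\nabla\Lambda(v)-\nabla\Lambda(\bar v+x^{(1)})\}|\le C\eta|B|\le C\eta\Phi .$$

The right side of (15) is thus at least $(c-C\eta)\Phi$, which is positive for small $\beta$. ∎

### Appendix E *Proof of (7) for the Potts model.*

Let $q=P_v$ be optimal, and put $z=v-\theta u$ and $N=\nabla^2\Lambda(v)$. By Lemma 4 and (13), $\|N-I\|\le C|\theta|$. Use the subscript 1 for coordinates on severed edges and 0 for the rest.

The gradient of $\mathrm{KL}(P_v\|p)$ with respect to $v$ is $Nz$. Optimality and the constraint on $v$ therefore give

$$(Nz)_0=0,\qquad z_1=-\theta u_1 .$$

It follows that $-\theta u'Nz=z_1'(Nz)_1=z'Nz$. By Taylor's theorem and (13),

$$\theta\delta=\theta u'\{\nabla\Lambda(v-z)-\nabla\Lambda(v)\}=z'Nz+O(|\theta||z|^2)=\{1+O(\theta)\}|z|^2 .$$

Moreover $z_0=-\{(N-I)z\}_0$, so $|z_0|\le C|\theta||z|$. Consequently

$$\delta=\theta\{1+O(\theta)\}\sum_{e\text{ severed}}|u_e|^2 .$$

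For small $\beta$ the factor in braces lies in $[1/2,2]$. Since $|\theta|\ge|\theta^*|/2$ on $U$, (14) gives (7). This completes the proof of Theorem 1. ∎

### Appendix F *Proof of Corollary 2.*

If $H$ has treewidth at most $w$, then so does $G\cap H$, and hence $\kappa(H)\ge\kappa_w$. Theorems 1 and 2 therefore give, for every family of treewidth $w\ge1$,

$$n|\hat\theta-\tilde\theta|\ge c\,\kappa_{64d^2w}-C. \tag{16}$$

An optimal subgraph achieves $n|\hat\theta-\tilde\theta|\le C(\kappa_w+1)$.

Let $\phi_M$ be the least number of edges whose deletion from $G$ leaves components of at most $M$ sites. We claim that

$$\phi_M\le\kappa_w+d(w+1)n/M. \tag{17}$$

Root a tree decomposition of an optimal subgraph. Choose a lowest bag whose subtree contains more than $M$ remaining sites. Delete the edges meeting that bag, and set those sites aside. They now form components of at most $M$ sites. Each round deletes at most $d(w+1)$ edges, and there are at most $n/M$ rounds. This proves (17).

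(a) In the lattice, at least $c|X|^{1-1/D}$ edges leave any set $X$ with $|X|\le n/2$ (Bollobás and Leader (1991)). Summing over components gives $\phi_M\ge cnM^{-1/D}$ for $M\le n/2$. Take $M=(Cw)^{D/(D-1)}$ in (17), with $C$ large. This gives $\kappa_w\ge cnw^{-1/(D-1)}$ for $w\le cL^{D-1}$. This bound tends to infinity uniformly over that range, so it absorbs the constant in (16).

Conversely, cubes of side $b=\lfloor w^{1/(D-1)}\rfloor$ have treewidth at most $w$ and sever at most $Dn/b$ edges. Finally, if $w/L^{D-1}\to0$ along a subsequence, the lower bound is of larger order than $1/L\ge n^{-1/2}$. This excludes root-$n$ consistency.

(b) Expansion gives $\phi_{n/2}\ge cn$. By (17), $\kappa_w\ge cn-2d(w+1)$, and (16) applies.

(c) If $(G_n)$ is hyperfinite, then $\kappa_{w_n}\le\phi_{w_n}=o(n)$ for every $w_n\to\infty$, and Theorem 1 gives consistency.

Conversely, suppose that consistency is attainable for every $w_n\to\infty$. Then $\lim_{w\to\infty}\limsup_n\kappa_w/n=0$. Otherwise a sufficiently slowly growing $w_n$ would have $\kappa_{64d^2w_n}\ge cn$ infinitely often, and (16) would rule out consistency. Choosing first $w$ and then $M$ large in (17) gives $\phi_M\le\epsilon n$ for all large $n$. Enlarging $M$ covers the remaining finitely many graphs. ∎
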